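\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{notation}{Notation}

\newcommand{\None}{\mathbf{N}_1}
\newcommand{\Ntwo}{\mathbf{N}_2}
\newcommand{\bool}[1]{\llbracket #1\rrbracket}

\title{A Short Proof of Coupled Population-Induced Phase Transitions in a Chemical Reaction Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lathrop, Lutz, Lutz, Potter, and Riley that a certain chemical reaction network ends blue at small populations, red at intermediate populations, and, on fair trajectories, blue again at large populations. Counting occurrences of reactions reduces the final state to repeated division by 2, and one extremal choice proves fair termination. The arXiv version of the theorem has an off-by-one error in the exponent of its lower threshold. Our proof covers both repairs, correcting either the threshold or one reaction.
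\end{abstract}

\section{Introduction}

A chemical reaction network is a program whose instructions are carried out by molecules. Such programs are typically tested with few molecules and run with very many, so it matters whether population alone can change what they do. Lathrop, Lutz, Lutz, Potter, and Riley \cite{LLLPR} showed that it can. Their network $\None$ ends with nearly all its molecules ``blue'' below a threshold population and nearly all ``red'' from that threshold on. Their network $\Ntwo$ has one more reaction and a second threshold, from which it ends blue again on every fair trajectory. Their main theorem \cite[Theorem~4.6]{LLLPR} gives the exact final state of $\Ntwo$ at every population.\footnote{All numbering and all comments on \cite{LLLPR} refer to its arXiv version. We have not examined the proceedings text, the journal text, or the Isabelle files.}

The networks are simple, but the proof of that theorem draws on fourteen preliminary statements. \emph{How little reasoning} does it take to verify them?

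In this paper we prove the theorem from three preliminary statements, each with a proof of a few lines. After fixing terminology in Section~\ref{sec:crn}, we treat $\None$ in Section~\ref{sec:single} and $\Ntwo$ in Section~\ref{sec:coupled}. Two choices account for the savings.
\begin{enumerate}
\item We count how often each reaction has occurred. On a terminal trajectory, the counts we need are the successive quotients of the population under division by 2, and the leftover colorless molecules are the remainders. One equation thus says both what remains and whether red was ever produced.
\item Given an infinite trajectory, we look at a single state, one that maximizes a linear function among the states visited infinitely often. Fairness fails at that state.
\end{enumerate}

One correction is needed. The theorem in \cite{LLLPR} places the lower threshold at $2^m$, while the reactions printed there place it at $2^{m+1}$. We index the reactions by a parameter $k$ so that the threshold is $2^k$. Then $k=m+1$ gives exactly their network, and $k=m$ gives exactly their stated conclusion. Both cases are proved, with the same guarantees as in \cite{LLLPR}: all trajectories below the upper threshold, and all fair trajectories from it on.

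The tools used here are standard, and our contribution is the short argument made from them. Merging equal powers of 2 is a familiar device in population protocols \cite{BEJ,CFG}, where it is analyzed, as in \cite{LLLPR}, through a weighted sum of counts. Our counting equation is instead an instance of the state equation of Petri nets \cite{Murata}. Blondin, Esparza, Jaax, and Meyer \cite{BEJM} verify population protocols by combining that equation with traps and siphons (sets of species that stay present or stay absent), and our analysis of terminal states is a small case of this method. Our fairness argument is related to their layered termination. It uses the well-known fact that a fair trajectory's recurring states are closed under reactions \cite{AADFP}. The networks and the termination argument for $\None$ are due to \cite{LLLPR}.

The only earlier proofs of the theorem that we know are the written proof in \cite{LLLPR} and the Isabelle proof reported there. Section~\ref{sec:verification} compares ours with these. No result from the literature is assumed in our proofs.

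\section{Chemical Reaction Networks}\label{sec:crn}

We use the model of \cite{LLLPR}. A \emph{chemical reaction network} is a finite set of \emph{reactions}
\[
A+B\to C+D
\]
over finitely many \emph{species}, where $A,B,C,D$ may coincide. A \emph{state} gives each species a nonnegative integer count, written with the corresponding lower-case letter. A reaction is \emph{enabled} when its two reactant molecules are present; for $A=B$ this means $a\ge2$. An \emph{occurrence} of the reaction replaces these two molecules by the two products. The total population never changes, so only finitely many states can be reached from a given one.

A \emph{trajectory} is a finite or infinite sequence of states that begins at the specified initial state and advances by one occurrence of an enabled reaction at each step. The states on trajectories are \emph{accessible}. A state with no enabled reaction is \emph{terminal}, as is a trajectory that ends in such a state. A trajectory is \emph{full} if it is terminal or infinite.

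A full trajectory is \emph{fair} if, whenever it visits a state $q$ infinitely often, each reaction enabled in $q$ occurs from $q$ infinitely often. A network \emph{terminates in $q$ on all trajectories} if every full trajectory is terminal and ends in $q$. It does so \emph{on all fair trajectories} if this holds for every fair one. Rate constants play no role in these definitions.

We write $\bool{\varphi}$ for $1$ if the condition $\varphi$ is true and for $0$ otherwise.

\section{Single Phase Transition}\label{sec:single}

This section determines the final state of $\None$.

Let $k,n,p$ be positive integers with $k\le n$. The species are the \emph{colorless} $Z_0,\dots,Z_n$, the \emph{blue} $B$, and the \emph{red} $R$. The initial state, here and in Section~\ref{sec:coupled}, consists of $p$ molecules of $Z_0$ and nothing else. The network $\None$ has the reactions
\[
\zeta_i\equiv Z_i+Z_i\to
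\begin{cases}
Z_{i+1}+B&(0\le i<k-1)\\
Z_{i+1}+R&(k-1\le i<n)\\
Z_n+R&(i=n)
\end{cases}
\]
and
\[
\chi\equiv B+R\to R+R.
\]

\begin{notation}
For a finite trajectory, let $c_0=p$, and for $1\le i\le n$ let $c_i$ be the number of occurrences of $\zeta_{i-1}$. Thus $c_i$ is the total supply of $Z_i$ so far. Let $\varepsilon$ be $\bool{p\ge2^n}$ plus the number of 1s in the binary expansion of $p\bmod 2^n$.
\end{notation}

\begin{lemma}[halving lemma]\label{lem:halving}
Consider a network on the above species that consists of $\zeta_0,\dots,\zeta_n$ and any further reactions that leave $z_0,\dots,z_n$ unchanged.
\begin{enumerate}
\item If $p<2^n$, then $z_n=0$ in every accessible state.
\item Every terminal trajectory has $c_i=\lfloor p/2^i\rfloor$ for $0\le i\le n$. In its last state, $z_{n-1}\cdots z_0$ is $p\bmod2^n$ written with $n$ bits, $z_n=\bool{p\ge2^n}$, and $b+r=p-\varepsilon$.
\end{enumerate}
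\end{lemma}

\begin{proof}
For $i<n$, only $\zeta_i$ lowers $z_i$, and it does so by 2. Hence at the end of any finite trajectory
\begin{equation}\label{eq:halving}
c_i=2c_{i+1}+z_i\qquad(0\le i<n).
\end{equation}
Moreover, $z_n>0$ if and only if $c_n>0$, because only $\zeta_{n-1}$ raises $z_n$, and the only reaction that lowers it, $\zeta_n$, leaves a $Z_n$ behind. Since \eqref{eq:halving} gives $p\ge2^nc_n$, part~1 follows.

In a terminal state each of $z_0,\dots,z_n$ is 0 or 1, so \eqref{eq:halving} says that dividing $c_i$ by 2 gives quotient $c_{i+1}$ and remainder $z_i$. Thus $c_i=\lfloor p/2^i\rfloor$, the counts $z_0,\dots,z_{n-1}$ are the $n$ lowest bits of $p$, and $z_n=\bool{c_n>0}=\bool{p\ge2^n}$. So $\varepsilon$ molecules are colorless, and the other $p-\varepsilon$ are blue or red.
\end{proof}

\begin{theorem}\label{thm:single}
On all trajectories, $\None$ terminates in the state whose counts $z_0,\dots,z_n$ are given by part~2 of Lemma~\ref{lem:halving} and in which
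\[
b=(p-\varepsilon)\bool{p<2^k},\qquad r=(p-\varepsilon)\bool{p\ge2^k}.
\]
\end{theorem}

\begin{proof}
Each reaction of $\None$ raises the integer $b+2r$, which is at most $2p$, so every full trajectory is terminal. In its last state Lemma~\ref{lem:halving} gives the $z_i$ and $b+r=p-\varepsilon$. Since $\chi$ is disabled, $b=0$ or $r=0$. It remains to see when $r>0$.

Until $\zeta_{k-1}$ occurs, only $Z_0,\dots,Z_{k-1}$ and $B$ can be present. That reaction produces an $R$, and no reaction lowers $r$. Hence $r>0$ at the end exactly when $c_k=\lfloor p/2^k\rfloor$ is positive, that is, when $p\ge2^k$.
\end{proof}

Since $\varepsilon\le1+\log_2p$, all but logarithmically many molecules end with the same color, and this color switches at $p=2^k$.

\section{Coupled Phase Transitions}\label{sec:coupled}

Keep $k,n,p$ and the initial state as above, and form $\Ntwo$ by adding to $\None$ the reaction
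\[
\omega\equiv R+Z_n\to B+Z_n.
\]
This reaction changes no $z_i$, so Lemma~\ref{lem:halving} applies to $\Ntwo$. The new difficulty is that $\omega$ and $\chi$ can undo each other forever.

\begin{lemma}\label{lem:fair}
No infinite trajectory of $\Ntwo$ is fair.
\end{lemma}

\begin{proof}
Let $\tau$ be an infinite trajectory. By Theorem~\ref{thm:single} it is not a trajectory of $\None$, so $\omega$ occurs in it. From then on $z_n>0$, since every reaction with $Z_n$ as a reactant has $Z_n$ as a product.

The states that $\tau$ visits infinitely often form a finite, nonempty set. Choose one of them, $q$, that maximizes $2b+r$. Some reaction is enabled in $q$, and if $\chi$ is enabled, then so is $\omega$, because $z_n>0$. Hence some reaction $\rho\ne\chi$ is enabled in $q$. Every reaction other than $\chi$ raises $2b+r$, so $\rho$ takes $q$ to a state that $\tau$ visits only finitely often. Thus $\rho$ occurs from $q$ only finitely often, and $\tau$ is not fair.
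\end{proof}

We can now prove the coupled phase transition theorem.

\begin{theorem}\label{thm:main}
Let $1\le k\le n$ and $p\ge1$, and let $q^*$ be the state in which
\begin{itemize}
\item[(i)] $z_{n-1}\cdots z_0$ is $p\bmod2^n$ written with $n$ bits,
\item[(ii)] $z_n=\bool{p\ge2^n}$,
\item[(iii)] $b=(p-\varepsilon)\bool{p<2^k\text{ or }p\ge2^n}$, and
\item[(iv)] $r=(p-\varepsilon)\bool{2^k\le p<2^n}$.
\end{itemize}
Started from $p$ molecules of $Z_0$, the network $\Ntwo$ terminates in $q^*$ on all trajectories when $p<2^n$, and on all fair trajectories when $p\ge2^n$.
\end{theorem}

\begin{proof}
Let $p<2^n$. By part~1 of Lemma~\ref{lem:halving}, $\omega$ is disabled in every accessible state. So $\Ntwo$ and $\None$ have the same full trajectories, and these end in $q^*$ by Theorem~\ref{thm:single}.

Let $p\ge2^n$. A fair trajectory is terminal by Lemma~\ref{lem:fair}. By part~2 of Lemma~\ref{lem:halving}, its last state satisfies (i), $z_n=1$, and $b+r=p-\varepsilon$. Since $\omega$ is disabled there, $r=0$, so this state is $q^*$.
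\end{proof}

For $k<n$, the final color thus changes from blue to red at $p=2^k$ and, on fair trajectories, back to blue at $p=2^n$.

\section{Implications for Verification}\label{sec:verification}

This section matches Theorem~\ref{thm:main} to the statement in \cite{LLLPR} and compares what must be checked in each proof.

\subsection{The Lower Threshold}

The network printed in \cite{LLLPR} has parameters $m\ge1$ and $n>m+1$, and its first red-producing reaction is $\zeta_m$. It is therefore our $\Ntwo$ with $k=m+1$. Theorem~4.6 there asserts (i)--(iv) with $2^m$ in place of $2^k$. By Theorem~\ref{thm:main}, that assertion holds for the printed network except when $2^m\le p<2^{m+1}$, where it names the wrong color. For example, take $m=1$, $n=3$, and $p=2$. The only possible step is $Z_0+Z_0\to Z_1+B$, and the resulting state is terminal with $r=0$, while the printed formula gives $r=1$.

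This is only an indexing slip. Step~8 in the proof of \cite[Theorem~3.8]{LLLPR} treats $\zeta_{m-1}$ as producing $R$. With that reading the network is our $\Ntwo$ with $k=m$, and Theorem~\ref{thm:main} gives the stated conclusion for every $p$.

\subsection{Proof Obligations}

The table lists the fourteen statements that support the written proof in \cite{LLLPR}, with their replacements.

\begin{center}
\small
\begin{tabular}{|p{0.25\textwidth}|p{0.37\textwidth}|p{0.24\textwidth}|}
\hline
Task & In \cite{LLLPR} & Here\\
\hline
Colorless species & Lemma 3.2, Corollaries 3.3--3.7, Observation 4.1 & Lemma~\ref{lem:halving}\\
\hline
Single transition & Lemma 3.1, Theorem 3.8 & Theorem~\ref{thm:single}\\
\hline
Fair termination & Observation 2.1, Lemmas 2.2, 4.4, 4.5 & Lemma~\ref{lem:fair}\\
\hline
Color for $p\ge2^n$ & Lemma 4.3 & End of the proof of Theorem~\ref{thm:main}\\
\hline
\end{tabular}
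\end{center}

The substantive changes are in the first and third rows. For the first, \cite{LLLPR} studies the $n+1$ partial sums $\sum_{i<j}2^iz_i$. It proves that an inequality, a congruence, and a conditional equality are invariants, and it then argues separately that certain species must appear along the way. Equation~\eqref{eq:halving} replaces all of this, because it records the history of the trajectory as well as its last state.

For the third, \cite{LLLPR} shows by induction that the reactions $\zeta_i$ are eventually disabled on fair trajectories. It then passes to an auxiliary network with two reactions and applies a general termination lemma proved in an appendix. Lemma~\ref{lem:fair} needs none of these three steps, because the one function $2b+r$ handles $\omega$ and all the $\zeta_i$ together. The function $b+2r$ in Theorem~\ref{thm:single} is not new: it is $3p$ minus the rank in \cite[Lemma~3.1]{LLLPR}.

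The Isabelle proof, as described in \cite[Section~5.4]{LLLPR}, loosely follows the written one for fixed thresholds. It treats three population ranges, relies on a weighted sum, and assumes fairness in two forms. The proof here covers all $1\le k\le n$ and appeals to the definition of fairness once. It has not been machine-checked.

\section{Conclusion}

The coupled phase transitions of $\Ntwo$ can be verified with one counting equation and two linear functions. The equation $c_i=2c_{i+1}+z_i$ locates both thresholds. Every reaction except $\omega$ raises $b+2r$, and every reaction except $\chi$ raises $2b+r$. These two facts give termination on all trajectories below the upper threshold and on all fair trajectories from it on.

We end with a practical question. Does this argument shorten the formal verification of $\Ntwo$ as much as it shortens the written proof?

\end{document}
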